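\documentclass[letterpaper,11pt,fleqn]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\true}{\mbox{\sc true}}
\newcommand{\false}{\mbox{\sc false}}
\newcommand{\e}{{\rm e}}
\newcommand{\whp}{w.h.p.}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Phase Transition in Exact Cover Lies Above 0.6}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
EC3, or Positive 1-in-3 SAT, asks for an assignment that makes exactly one variable true in each of a list of triples. Kalapala and Moore proved that a random instance with $n$ variables and $rn$ independent uniform clauses is \whp\ satisfiable if $r<0.546$, while the cavity method predicts a transition at $r\approx 0.626$. Using unit propagation on a spatially coupled formula, we prove that such an instance is \whp\ satisfiable for every $r\le 0.6$. The proof also shows that a limiting threshold $r^*$ exists. With the known upper bound, this gives $0.6<r^*\le 0.644$.
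\end{abstract}

\section{Introduction}

Many random constraint satisfaction problems pass abruptly from satisfiable to unsatisfiable as the number $r$ of clauses per variable grows. For random $k$-SAT, Carenini~\cite{carenini} recently proved that this happens at a limiting density for every $k\ge3$. Zakharov~\cite{zakharov} did the same for NAE-$k$-SAT and hypergraph 2-coloring.

Here we consider EC3, the case of Exact Cover in which each element lies in exactly three of the given subsets. With a boolean variable for each subset and a clause for each element, it becomes Positive 1-in-3 SAT: a clause is a set of three variables, of which exactly one must be true. Let $\phi(n,r)$ consist of $\lfloor rn\rfloor$ clauses drawn uniformly, with replacement, from the $\binom n3$ possibilities. An event holds \whp\ if its probability tends to $1$ as $n\to\infty$.

Kalapala and Moore~\cite{km} conjectured that $\phi(n,r)$ has a threshold $r^*$. By analyzing the Short Clause heuristic they proved satisfiability \whp\ for $r<0.546$, and to our knowledge this has remained the best lower bound. Knysh, Smelyanskiy and Morris~\cite{knysh} gave the upper bound $0.644$. Raymond, Sportiello and Zdeborov\'a~\cite{rsz} predicted $r^*\approx0.626$ by the non-rigorous cavity method. Our result closes two thirds of the distance between the lower bound and this prediction.

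\begin{theorem}
There is a constant $r^*>0.6$ such that $\phi(n,r)$ is \whp\ satisfiable for every fixed $r<r^*$, and \whp\ unsatisfiable for every fixed $r>r^*$. In particular, if $r\le0.6$ then $\lim_{n\to\infty}\Pr[\phi(n,r)\mbox{ is satisfiable}]=1$.
\label{thm:main}
\end{theorem}

We arrange the formula along a long circle and let a wave of unit propagation travel around it. An interpolation inequality shows that the uniform formula is, up to $o(n)$ violated clauses, at least as satisfiable as the rearranged one. This use of spatial coupling is due to Hassani, Macris and Urbanke~\cite{hmu}, and to Achlioptas, Hassani, Macris and Urbanke~\cite{ahmu}, who applied it to unit propagation in $k$-SAT. The interpolation follows Bayati, Gamarnik and Tetali~\cite{bgt}, in Salez's form for prescribed degrees~\cite{salez}. The new ingredient is a coupling whose displacements occur only at certain variables of degree one and two, and are spread over widely separated scales. It reduces the analysis of the wave to two first-order differential inequalities, which we satisfy with explicit polynomials.

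To remove the last $o(n)$ violations we adapt the deletion estimates for $k$-SAT of OpenAI~\cite{openai} and Panchenko~\cite{panchenko}, which build on the clause replacement arguments of Friedgut~\cite{friedgut} and Carenini~\cite{carenini}. Those estimates use the fact that the two values of a variable are obstructed by independent sets of clauses. In EC3 the same clauses obstruct both values, so this step needs a different argument.

\section{The lower bound}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}, leaving two lemmas and a calculation to Sections~\ref{sec:interp}--\ref{sec:num}. We allow a clause to repeat a variable, and count true entries with multiplicity. A clause with $k$ true entries \emph{costs} $|k-1|$, and $W(\phi)$ is the least total cost of an assignment. Thus $W(\phi)=0$ exactly when $\phi$ is satisfiable, and adding or replacing a clause changes $W$ by at most $2$.

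We work in the Poisson cloning model. Give each of $n$ variables an independent Poisson$(\gamma)$ number of \emph{clones}, called its degree. A \emph{packing} of a set of clones is a family of disjoint triples, and a \emph{random packing} is a uniformly random one of maximum size. Let $\Phi_n(\gamma)$ be the formula given by a random packing of all the clones. Given that there are $D$ clones, it consists of $\lfloor D/3\rfloor$ independent uniform ordered triples of variables, so its density is $r=\gamma/3$.

\begin{lemma}
Let $\psi$ be any formula, and let $B_1,\dots,B_k$ be disjoint sets of additional clones of its variables, $N$ in all. Form $\psi_{\rm mix}$ by adding a random packing of $\bigcup_i B_i$, and $\psi_{\rm split}$ by adding independent random packings of the $B_i$. Then $\E W(\psi_{\rm mix})\le \E W(\psi_{\rm split})+O(kN^{2/3})$, with an absolute implied constant.
\label{lem:interp}
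\end{lemma}

\begin{lemma}
If $\E W(\Phi_n(3R))=o(n)$, then $\phi(n,r)$ is \whp\ satisfiable for every $r<R$.
\label{lem:last}
\end{lemma}

These lemmas already give a threshold. Write $w(n)=\E W(\Phi_n(3r))$. Splitting the clones according to a partition of the variables gives
\[
w(n_1+n_2)\le w(n_1)+w(n_2)+O\big((n_1+n_2)^{2/3}\big).
\]
By de Bruijn and Erd\H{o}s~\cite[Theorem 23]{dbe}, if a nonnegative sequence is subadditive up to an increasing error $g(n)$ with $\sum g(n)/n^2<\infty$, then its ratio to $n$ converges. So $w(n)/n$ has a limit $\omega(r)$, which is nondecreasing in $r$. Let
\[
r^*=\sup\{r:\omega(r)=0\}.
\]
Below $r^*$, Lemma~\ref{lem:last} gives satisfiability \whp\ Since the expected number of solutions of $\phi(n,1)$ is at most $2^n(4/9+o(1))^n\to0$, we have $r^*\le1$. Above $r^*$, Azuma's inequality shows that a formula of $\lfloor rn\rfloor$ independent ordered triples \whp\ has $W>0$. With probability bounded away from zero no triple repeats a variable, and conditioning on this gives $\phi(n,r)$. So $\phi(n,r)$ is \whp\ unsatisfiable.

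It remains to show that $\omega(r)=0$ for some $r>0.6$. We first state the inequalities that our wave must satisfy. A \emph{profile} is a pair of continuous increasing functions $t,f$ on $[-1,2]$, continuously differentiable on each of $[-1,1]$ and $[1,2]$, with $t(-1)=f(-1)=0$ and $t(2)+f(2)=1$. For a function $m$ with $m(-1)=0$, define $Sm$ by $Sm(-1)=0$ and
\begin{equation}
(Sm)'(\sigma)=\begin{cases}\sigma^2m'(\sigma)+\sigma\big(m(\sigma)-m(-\sigma)\big)&\text{if }|\sigma|\le1,\\ m'(\sigma)&\text{if }\sigma>1.\end{cases}
\label{eq:S}
\end{equation}
If $m$ is the distribution function of $\sigma$, and $s$ is independent with density $|s|$ on $[-1,1]$, then $Sm$ is the distribution function of whichever of $\sigma,s$ is larger in absolute value. In particular $Sm=m$ on $[1,2]$. Given constants $b$ and $c$, put
\begin{equation}
p=f^2,\qquad q=2(1-b)t-t^2+2b\,St,\qquad L=\e^{-\gamma(p+q)},
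\label{eq:pq}
\end{equation}
\begin{align}
\rho_T&=t'-\gamma\big[(L-c)\,p'+c\,(Sp)'\big],\label{eq:rT}\\
\rho_F&=f'-\gamma\big[(L-c)\,q'+c\,(Sq)'\big].\label{eq:rF}
\end{align}
Here $p$ and $q$ will describe the positive and negative unit clauses, and $\rho_T,\rho_F$ the rates of free steps. Since $p(2)+q(2)=1$, we have
\begin{equation}
\int_{-1}^2(\rho_T+\rho_F)\,d\sigma=\e^{-\gamma}.
\label{eq:mass}
\end{equation}

\begin{lemma}
Let $0<b,c<\e^{-\gamma}$. Suppose that some profile has $\rho_T,\rho_F>0$ on both $[-1,1]$ and $[1,2]$, and $\int_1^2(\rho_T+\rho_F)\,d\sigma>b$. Then $\E W(\Phi_n(\gamma))=o(n)$.
\label{lem:wave}
\end{lemma}

\begin{proof}
We choose four constants, in this order and before letting $n\to\infty$: a number $\theta<2$ close to $2$, a large odd integer $K$, a small $\delta>0$ with $1/\delta$ an integer, and a large integer $P$.

\emph{The coupled formula.} Discard the at most two clones that $\Phi_n(\gamma)$ leaves unused. Call a variable of degree one a \emph{leaf}. Mark each leaf with probability $b\e^\gamma$, and each variable of degree two with probability $c\e^\gamma$. In the limit, a random clone belongs to a marked leaf with probability $b$, and to a marked variable of degree two with probability $\gamma c$. Expose the clauses that contain a marked leaf, and call the clones outside them \emph{open}.

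An \emph{offset} is the number $s^K$, rounded toward zero to a multiple of $\delta$, where $s$ has density $|s|$ on $[-1,1]$. Using independent offsets, we give every clone a \emph{position} in $\delta\mathbb Z/P\mathbb Z$ as follows.
\begin{enumerate}
\item The two clones of a marked variable of degree two differ by an offset. The clones of any other variable have the same position.
\item In an exposed clause with exactly one marked leaf, the other two clones differ by an offset, and the leaf takes the position of one of them at random. In any other exposed clause the three positions are equal.
\end{enumerate}
The exposed clauses join the variables into components. Exploring a component gives a branching process of mean $2\gamma b(1-b)<2/\e$. So the size of the component of a random clone is tight, and that component is \whp\ a tree. On a tree the rules fix the positions up to a rotation, which we choose uniformly and independently for each component. In a component with a cycle we put all the clones at one random position.

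Let $\Psi$ consist of the exposed clauses, together with a random packing of the open clones at each position. Given the degrees, marks, exposed clauses and positions, the rest of $\Phi_n(\gamma)$ is a random packing of all the open clones. Hence Lemma~\ref{lem:interp} gives
\begin{equation}
\E W(\Phi_n(\gamma))\le\E W(\Psi)+o(n).
\label{eq:compare}
\end{equation}

By the law of large numbers, the component seen from a random open clone at a given position, with its marks and offsets, has the same limiting law at every position. So the neighborhood of a random clause of $\Psi$ converges to the same random tree as in $\Phi_n(\gamma)$. In this tree each clone has an independent Poisson$(\gamma)$ number of sibling clones, and each sibling lies in a clause with two new clones. The marks and offsets are as above, and the root has an independent uniform position.

\begin{table}[t]
\noindent\rule{\textwidth}{1pt}

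\smallskip
{\tt // Free steps.}

Each clone of a leaf sends a message with random phase and value, or stays silent. So does every other clone within distance $3$ of position $0$; these are the \emph{seeds}.

\smallskip
{\tt // Forced steps.}

A clause warns a clone $\false$ as soon as one of its other two clones has sent $\true$. It warns it $\true$ as soon as both have sent $\false$.

Each clone that takes no free step waits for the first warning at \emph{another} clone of its variable. After a delay $\delta$ it sends that value, unless it discards the message, in which case it stays silent.

\smallskip
{\tt // Output.}

Each variable takes the value of its first warning, or of its own message if it is a leaf and the message came first. If there is neither, it is $\false$.

\noindent\rule{\textwidth}{1pt}
\caption{Unit propagation on the coupled formula.}
\label{tab:alg}
\end{table}

\emph{The algorithm.} We run the algorithm of Table~\ref{tab:alg} on $\Psi$ in continuous time. Each clone sends at most one \emph{message} to its clause, and receives at most one \emph{warning} from it. Reading positions as numbers in $[0,P)$, we say that an event at a clone of position $x$ has \emph{phase} $\sigma$ if it happens at time $x+\sigma^K$. We now specify the laws of the free steps and the rule for discarding.

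Consider measures on pairs (phase, value) with phase in $[-1,\theta]$; missing mass stands for silence. Let $\nu$ have density $t'$ for $\true$ and $f'$ for $\false$. Let $\rho$ have densities $\rho_T$ and $\rho_F$, and put $\eta=\nu-\rho\ge0$. Let $\mu$ be $\rho$ conditioned on a phase in $(1,\theta]$. For $\theta$ close to $2$, our hypothesis gives $b\mu\le\rho$. Say that a clone is \emph{in equilibrium} if, given its position, its message has law $\mu$ when it belongs to a marked leaf, and law $(\nu-b\mu)/(1-b)$ when it does not. Its overall law is then $\nu$.

Take a clone at distance more than $3$ from position $0$. Suppose that the clones one clause below it in the tree send independent messages in equilibrium. Let $\eta'$ be the law of the message it computes before discarding, restricted to the event that its variable is not a leaf. This measure does not depend on the position. We claim that $\eta'\to\eta$ in total variation as $\delta\to0$ and then $K\to\infty$.

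The delay and the rounding vanish in the first limit, since translation is continuous in $L^1$. Crossing an offset then changes a phase $\sigma$ to $(\sigma^K+s^K)^{1/K}$. For fixed $s$, on the region $|\sigma|>|s|$, this map and its derivative converge locally uniformly to those of the identity. The same holds with $\sigma$ and $s$ exchanged. Both variables have densities, so in the second limit an offset acts as $S$, with convergence in total variation.

Now consider the limiting law of a warning to a clone that is not a marked leaf, at phases $\sigma\le1$. Marked leaves have not yet spoken. So the clause has warned $\true$ by phase $\sigma$ with probability $f^2=p$. It contains no marked leaf and has warned $\false$ with probability $(1-b)^2-(1-b-t)^2$. It contains a marked leaf and has warned $\false$ with probability $2b\,St$. The sum of these two is $q$. At phases $\sigma\in(1,\theta]$ the offsets have no effect, and the two probabilities are $f^2=p$ and $2t-t^2=q$.

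The first of a Poisson$(\gamma)$ number of such warnings has densities $\gamma Lp'$ and $\gamma Lq'$. Marked variables of degree two account for $\gamma cp'$ and $\gamma cq'$, and their offsets replace these terms by $\gamma c(Sp)'$ and $\gamma c(Sq)'$. By \eqref{eq:rT} and \eqref{eq:rF} the result is $\eta$, which proves the claim.

We discard a computed message, with a probability depending only on its phase and value, so as to thin $\eta'$ to the minimum $\eta\wedge\eta'$. Seeds use the law $(\eta\wedge\eta')/(1-\e^{-\gamma})$, and marked leaves use $\mu$. Unmarked leaves use
\[
\frac{\nu-\eta\wedge\eta'-b\mu}{\e^{-\gamma}-b}.
\]
The numerator is at least $\rho-b\mu\ge0$. By \eqref{eq:mass} the mass of $\rho$ is strictly less than $\e^{-\gamma}$, so the fraction has mass at most $1$ once $\eta'$ is close enough to $\eta$. With these choices, a clone whose inputs are in equilibrium is itself in equilibrium.

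\emph{The cost.} Every clone in the tree is in equilibrium. To see this, censor all messages at time $u$, and induct on $u$ in steps of $\delta$. Nothing is sent before time $-1$. Leaves and seeds have the prescribed laws by construction. For any other clone, the message censored at $u+\delta$ is determined by its own coin and the messages below it censored at $u$. These come from disjoint subtrees, so they are independent given the positions and marks. They also come from positions within distance $2$ of the clone, so no offset crosses position $0$. This completes the induction.

All messages are sent between times $-1$ and $P+2^K$, and each forced message takes time $\delta$. So the output at a clause depends only on a neighborhood of bounded radius, and we may compute its limiting law on the tree.

Call a clause \emph{good} if its clones are at distance more than $3$ from position $0$, and they all send messages, at times $u_1<u_2<u_3$ with gaps larger than $\delta$. A good clause is satisfied. Indeed, apart from warnings from this clause, the first event at its $i$th variable occurs at time $u_i$ or $u_i-\delta$ and has the value of the $i$th message. The clause cannot warn the first variable before $u_2$, so that variable takes the value of its message. If this is $\true$, the other two are warned $\false$ at time $u_1$, before any other event. If it is $\false$, the second variable is not warned by the clause before $u_3$, and so takes the value of its own message. The third is then warned at time $u_2$ to take the opposite value.

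Given the positions and marks, the three messages at the root are independent. Their laws have densities that do not depend on $\delta$ or $P$. So the probability that the root is not good is at most
\[
3\big(1-t(\theta)-f(\theta)\big)+o_{\delta\to0}(1)+O(1/P),
\]
which our choice of constants makes arbitrarily small. A clause costs at most $2$, so \eqref{eq:compare} proves the lemma.
\end{proof}

In Section~\ref{sec:num} we give a profile that satisfies the hypotheses of Lemma~\ref{lem:wave} at $\gamma=1.8$. These hypotheses are strict inequalities between continuous functions on compact sets, so they also hold for some $\gamma>1.8$. Hence $r^*>0.6$, which completes the proof of Theorem~\ref{thm:main}.

\section{Interpolation}
\label{sec:interp}

Here we prove Lemma~\ref{lem:interp}. We follow Salez~\cite{salez}, after one observation that supplies the necessary convexity. The cost of a clause with $j$ true entries is $|j-1|=j-1+2\cdot\mathbf 1[j=0]$, and the sum of the linear terms does not depend on the packing.

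By induction it suffices to treat two sets $A$ and $B$. For a packing $M$ of $A\cup B$, not necessarily maximum, let $g(M)$ be the minimum over assignments of
\[
(\text{cost of }\psi)+\#\{\text{true clones in }A\cup B\}+2\,\#\{\text{all-false triples of }M\}.
\]
For a maximum packing, $g(M)=W(\psi\cup M)+N/3+O(1)$. Say that a triple has type $i$ if $i$ of its clones lie in $A$. For $m=(m_0,\dots,m_3)$, let $G(m)$ be the mean of $g$ over packings with $m_i$ triples of type $i$. Adding a uniform triple of type $i$ to a uniform such packing gives a uniform packing with counts $m+e_i$. In particular,
\begin{equation}
|G(m)-G(m')|\le2\|m-m'\|_1.
\label{eq:lip}
\end{equation}

Given $M$, let $d_z$ be the increase in the minimum when the clone $z$ is required to be true. Adding a triple $\{x,y,z\}$ increases $g$ by exactly $\min(2,d_x,d_y,d_z)$. Let $\alpha_j$ and $\beta_j$ be the fractions of the unused clones of $A$ and of $B$ with $d_z\ge j$. If each side has at least $s$ unused clones, then
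\[
G(m+e_i)-G(m)=\sum_{j=1}^2\E\,\alpha_j^i\beta_j^{3-i}+O(1/s).
\]
The arithmetic-geometric mean inequality now gives
\begin{equation}
G(m+e_i)\le\tfrac i3\,G(m+e_3)+\big(1-\tfrac i3\big)G(m+e_0)+O(1/s).
\label{eq:convex}
\end{equation}

Take $s=\lceil N^{2/3}\rceil+3$. Let $m$ be the counts of any maximum packing, and let $m^*=(\lfloor|B|/3\rfloor,0,0,\lfloor|A|/3\rfloor)$. We must show that $G(m)\le G(m^*)+O(s)$. If $A$ or $B$ has fewer than $2s$ clones, this follows from \eqref{eq:lip}. Otherwise, remove $O(s)$ triples so that each side has at least $2s$ unused clones. Then convert the triples of types $i=1,2$ one at a time, to type $3$ with probability $i/3$ and to type $0$ otherwise. Stop early if a side has fewer than $s$ unused clones.

The number of unused clones on each side is a martingale with increments at most $2$. By Kolmogorov's inequality, we stop early with probability $O(N/s^2)$. If we do not, the final counts are within $O(s)$ of $m^*$. Summing \eqref{eq:convex} and using \eqref{eq:lip},
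\[
G(m)\le G(m^*)+O(s)+O(N/s)+O(N^2/s^2)=G(m^*)+O(s).
\]
This proves Lemma~\ref{lem:interp}.

\section{The last few clauses}
\label{sec:last}

Here we prove Lemma~\ref{lem:last}. We let variables take a third value $*$, and say that a clause is \emph{violated} if it has at least two entries equal to $1$, or three equal to $0$. Changing a value to $*$ never creates a violation. Thus a formula has an assignment with no violations and at most $W$ stars. As in~\cite{openai,panchenko}, we bound the number of further random clauses that each additional star allows us to satisfy.

Fix a set of variables, and let $\Sigma$ be the set of assignments in which at most half of them are stars. Random clauses and random pairs are independent uniform ordered tuples of these variables. For $A\subseteq\Sigma$, let $T(A)$ be the expected number of random clauses needed to \emph{kill} $A$, that is, to violate each of its members. This is finite and monotone in $A$, and $T(A\cup B)\le T(A)+T(B)$. By restarting after each block of clauses, and by Markov's inequality, for nonempty $A$ we have
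\begin{equation}
\Pr[s\text{ clauses kill }A]\le\frac{s}{T(A)},\qquad
\Pr\big[k\lceil2T(A)\rceil\text{ clauses do not kill }A\big]\le2^{-k}.
\label{eq:life}
\end{equation}

For a pair $\pi=(y,z)$, let $X_\pi$, $Z_\pi$ and $Y_\pi$ be the sets of assignments that do not violate the clauses $(0,y,z)$, $(1,y,z)$ and $(*,y,z)$, respectively. Then $Y_\pi=X_\pi\cup Z_\pi$. All implied constants in the next two lemmas are absolute.

\begin{lemma}
For nonempty $A\subseteq\Sigma$ and random pairs $\pi_1,\dots,\pi_N$,
\[
\Pr\Big[A\cap\bigcap_iZ_{\pi_i}=\emptyset\Big]=O\big(N\,T(A)^{-1/2}\big),\qquad
\Pr\Big[A\cap\bigcap_iX_{\pi_i}=\emptyset\Big]=O\big(N\,T(A)^{-3/5}\big).
\]
\label{lem:replace}
\end{lemma}

\begin{proof}
We start with a single constraint. The set $Z_\pi$ is the intersection of two independent constraints of the form $y\ne1$. One of these empties $A$ with probability $\beta$, the fraction of variables equal to $1$ throughout $A$. A random clause kills $A$ with probability at least $\beta^2$, so $\beta\le T(A)^{-1/2}$.

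For $X_\pi$, take the variables that are never $*$ in $A$, and group those that agree throughout $A$ into classes (compare~\cite{zakharov}). Let $c_1,c_2,\dots$ be the fractions of all variables in these classes. Then $X_\pi$ empties $A$ with probability $\beta=\sum c_i^2$, which we may assume is positive. Call a class large if $c_i\ge\beta/2$, and let $\lambda$ be the total fraction of variables in large classes. These classes contribute at least $\beta/2$ to the sum, and there are $k\le2\lambda/\beta$ of them.

A clause inside one class kills $A$. By Cauchy--Schwarz this has probability at least $\beta^2/(4\lambda)$, so $T(A)=O(\lambda/\beta^2)$. On the other hand, $A$ has at most $2^k$ restrictions to the large classes. In each of them, a fraction at least $\lambda/2$ of all variables have the same value, so a random clause violates it with probability at least $\lambda^3/8$. A union bound gives $T(A)=O(k/\lambda^3)=O(1/(\beta\lambda^2))$. Multiplying the square of the first bound by the second gives $T(A)^3=O(\beta^{-5})$, so $\beta=O(T(A)^{-3/5})$.

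Now suppose that a random constraint empties every nonempty $A$ with probability at most $C\,T(A)^{-\alpha}$, where $C\ge1$ and $0<\alpha<1$. A \emph{lazy} copy of the constraint is imposed with probability $1/2$. A \emph{batch} consists of $J$ random clauses, where $\Pr[J\ge s]=\min(1,3Cs^{-\alpha})$ for integers $s\ge1$. By \eqref{eq:life}, a batch kills $A$ with probability at least $\frac12\min(1,C\,T(A)^{-\alpha})$. This is at least the probability that a lazy constraint empties $A$.

We can therefore replace $2N$ lazy constraints by batches one at a time, conditioning on the others at each step, without decreasing the probability of emptying $A$. By \eqref{eq:life}, this probability is at most $2N\,\E\min(1,J/T(A))=O(N\,T(A)^{-\alpha})$. With probability at least $1/2$, at least $N$ of the lazy constraints are imposed. This proves both bounds.
\end{proof}

\begin{lemma}
Let $T(A)\ge h\ge1$ and $d\ge1$. There is a set $\mathcal H$ of pairs, of density $O(dh^{-3/5})$, such that
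\[
\Pr\Big[A\cap\bigcap_{i=1}^dX_{\pi_i}=\emptyset\text{ and no }\pi_i\text{ lies in }\mathcal H\Big]=O\big(d^4h^{-6/5}\big).
\]
\label{lem:cover}
\end{lemma}

\begin{proof}
Call $(\pi_1,\dots,\pi_d)$ \emph{fatal} if the intersection is empty. Let $M=\lfloor\kappa h^{3/5}/d\rfloor$ for a small constant $\kappa$. If $M=0$, let $\mathcal H$ contain all pairs. Otherwise draw $d$ groups of $M$ random pairs. By Lemma~\ref{lem:replace}, with probability at least $2/3$ no transversal of the groups is fatal.

Let $\mathcal H$ consist of the pairs that, with $d-1$ random pairs, form a fatal tuple with probability at least $1/M$. Suppose that $\mathcal H$ has density at least $1/M$. Then the first group meets $\mathcal H$ with probability at least $1-1/\e$. Given this, one of $M$ disjoint tuples from the other groups completes a fatal transversal with probability at least $1-1/\e$. Since $(1-1/\e)^2>1/3$, this is a contradiction. So $\mathcal H$ has density less than $1/M$.

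Let $\xi$ be the probability in the statement, and suppose $\xi>0$. Count the fatal transversals that avoid $\mathcal H$. The mean of this count is $\xi M^d$. Transversals that share exactly one pair contribute at most $dM^{2d-1}\cdot\xi/M$ to its variance, and those that share two or more contribute at most $\binom d2M^{2d-2}\xi$. Chebyshev's inequality gives $2/3\le d^2/(\xi M^2)$, so $\xi=O(d^2/M^2)$.
\end{proof}

Now let random clauses on $n$ variables arrive in a Poisson process of rate $1$. From here on, constants may depend on $R$. Let $\mathcal G$ be the event that no clause arriving by time $Rn$ repeats a variable, so that $\Pr[\mathcal G]\ge\e^{-3R}$. Let $\tau_j$ be the first time at which every assignment with at most $j$ stars is violated. Define $\tau_j^v$ in the same way for assignments with $v=*$ and at most $j$ other stars. Cap both times at $Rn$.

\begin{lemma}
Uniformly in $v$, $j\le n/4$ and $s\ge1$,
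\[
\Pr\big[\mathcal G,\ \tau_j^v>\tau_j+s\big]=O\big(s^{-21/20}\big).
\]
\label{lem:delay}
\end{lemma}

\begin{proof}
Let $A_u$ be the set of assignments to the variables other than $v$ that have at most $j$ stars and violate no clause that avoids $v$ and has arrived by time $u$. Let $\pi_1,\pi_2,\dots$ be the pairs that accompany $v$ in the successive clauses containing it exactly once, and let $D$ be the number of these clauses by time $Rn$. The pairs, the process $(A_u)$ and $D$ are independent, and $D$ is Poisson with mean at most $3R$.

Suppose that the event in the lemma occurs. Put $u=\tau_j$, and let $d\le D$ be the number of pairs that have arrived by time $u$. Neither value of $v$ is possible at time $u$, while $v=*$ is still possible at time $u+s$. So $d\ge1$, and
\begin{equation}
A_u\cap\bigcap_{i\le d}X_{\pi_i}=A_u\cap\bigcap_{i\le d}Z_{\pi_i}=\emptyset,\qquad A_{u+s}\cap Y_{\pi_i}\ne\emptyset\quad(i\le d).
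\label{eq:stuck}
\end{equation}

Put $h=s^{21/22}$, and consider the decreasing process $A_u\cap Y_{\pi_i}$ for a fixed $i$. The first time at which its value of $T$ is below $h$ is a stopping time. By \eqref{eq:life}, the process stays nonempty for a further time $s$ with probability $O(\exp(-\Omega(s/h)))$. We may discard this event for all $i\le D$, and so assume that $T(A_u\cap Y_{\pi_i})\ge h$ in \eqref{eq:stuck}.

Let $A^*$ be the last set in the process $(A_u)$ with $T\ge h$. Let $A_i^*$ be the last such set in the process $(A_u\cap Y_{\pi_i})$. Then $A^*$ depends only on the clauses avoiding $v$, and $A_i^*$ depends only on these and $\pi_i$. Each of these sets is contained in $A_{\tau_j}$, so both intersections in \eqref{eq:stuck} empty it.

Fix $d$, and take $\mathcal H$ from Lemma~\ref{lem:cover} applied to $A^*$. The case in which no $\pi_i$ lies in $\mathcal H$ has probability $O(d^4h^{-6/5})$. For each $i$, the event $\pi_i\in\mathcal H$ has probability $O(dh^{-3/5})$. Condition on such a $\pi_i$ and on the clauses avoiding $v$. Since $Y_{\pi_i}=X_{\pi_i}\cup Z_{\pi_i}$, one of $A_i^*\cap X_{\pi_i}$ and $A_i^*\cap Z_{\pi_i}$ has $T\ge h/2$. The other $d-1$ pairs must empty this set with constraints of the same kind. By Lemma~\ref{lem:replace}, this has probability $O(dh^{-1/2})$.

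The total for each $d$ is therefore $O(d^4h^{-11/10})=O(d^4s^{-21/20})$. Summing over $d\le D$ and averaging over $D$ proves the lemma.
\end{proof}

Suppose that $\tau_{j+1}>\tau_j+s$. Then some assignment with at most $j+1$ stars survives to time $\tau_j+s$. It has exactly $j+1$ stars, and each starred variable $v$ has $\tau_j^v>\tau_j+s$. By Lemma~\ref{lem:delay} and Markov's inequality,
\[
\Pr[\mathcal G,\ \tau_{j+1}-\tau_j>s]=O\Big(\frac n{j+1}\,s^{-21/20}\Big).
\]
Integrating the minimum of this bound and $1$, and summing over $j$, we obtain for fixed $0<\eps\le1/4$
\[
\E\big[\mathbf 1_{\mathcal G}\,(\tau_{\lfloor\eps n\rfloor}-\tau_0)\big]=O\bigg(\sum_{j<\lfloor\eps n\rfloor}\Big(\frac n{j+1}\Big)^{20/21}\bigg)=O\big(\eps^{1/21}n\big).
\]

The formula at time $Rn$ can be coupled with $\Phi_n(3R)$ so that they differ in $O(\sqrt n)$ clauses in expectation. The hypothesis of Lemma~\ref{lem:last} thus implies that $\tau_{\lfloor\eps n\rfloor}=Rn$ \whp\ For $r<r'<R$ it follows that
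\[
\limsup_{n\to\infty}\Pr[\tau_0\le r'n\mid\mathcal G]=O\big(\eps^{1/21}/(R-r')\big).
\]
Since $\eps$ is arbitrary, the left side is zero. Given $\mathcal G$, the clauses are independent uniform triples of distinct variables, and \whp\ at least $rn$ of them arrive by time $r'n$. This proves Lemma~\ref{lem:last}.

\section{Numerical verification}
\label{sec:num}

We finish by exhibiting the profile. All the decimal constants in its definition are exact. Take $\gamma=1.8$, $b=0.16$ and $c=0.0394$, so that $b,c<\e^{-\gamma}=0.1652\ldots$\,. On $[-1,1]$ let
\begin{align*}
t&=0.06017+0.1045\sigma+0.0382\sigma^2-0.0085\sigma^3-0.0015\sigma^4+0.00097\sigma^5+0.0001\sigma^6,\\
f&=0.1957+0.2086\sigma+0.0137\sigma^2+0.0014\sigma^3+0.0006\sigma^4.
\end{align*}
Both vanish at $-1$, and $t(1)=0.19394$, $f(1)=0.42$. Both are increasing, since $t'(-1)>0$, $t''>0$ and $f'>0.17$. On $[1,2]$, continue them linearly with $t'/f'=2/3$ and $t(2)+f(2)=1$.

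\emph{The interval $[-1,1]$.} Up to an additive constant, $S$ sends $\sigma^k$ to $\sigma^{k+2}$ for odd $k$, and to $\frac k{k+2}\sigma^{k+2}$ for even $k$. For example,
\[
St=0.078795+0.1045\sigma^3+0.0191\sigma^4-0.0085\sigma^5-0.001\sigma^6+0.00097\sigma^7+0.000075\sigma^8.
\]
So $p$, $q$, $Sp$, $Sq$ and $H=\gamma(p+q)$ are explicit polynomials. We approximate $L=\e^{-H}$ by the polynomial $\ell$ given by
\begin{align*}
10^6\,\ell={}&748443-329566\sigma-58839\sigma^2+22336\sigma^3+4055\sigma^4\\
&+1606\sigma^5+68\sigma^6-670\sigma^7+28\sigma^8+51\sigma^9.
\end{align*}
We have $H(0)=0.2897605\ldots$ and $|\ell(0)-L(0)|<10^{-6}$. Multiplying out $\ell'+H'\ell=\sum_k a_k\sigma^k$ gives $\sum_k|a_k|/(k+1)<2\cdot10^{-5}$. Now $\big((\ell-L)\e^H\big)'=(\ell'+H'\ell)\e^H$, and $H$ is nonnegative and increasing. Integrating from $0$ gives
\[
|\ell-L|\le\e^{H(0)}\big(10^{-6}+2\cdot10^{-5}\big)<3\cdot10^{-5}.
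\]
The absolute values of the coefficients of $p'$ sum to less than $0.32$, and the same is true of $q'$. So replacing $L$ by $\ell$ changes $\rho_T$ and $\rho_F$ by less than $2\cdot10^{-5}$.

After this replacement $\rho_T$ and $\rho_F$ are polynomials. Table~\ref{tab:cheb} gives their expansions in the Chebyshev polynomials $T_k$, which satisfy $|T_k|\le1$ on $[-1,1]$. In each row, the constant term exceeds the sum of the absolute values of the other terms by more than $1.3\cdot10^{-4}$, after allowing for rounding. Hence the true $\rho_T$ and $\rho_F$ exceed $10^{-4}$ throughout $[-1,1]$.

\begin{table}[ht]
\centering
\begin{tabular}{c|rrrrrrrr|c}
 & $T_0$ & $T_1$ & $T_2$ & $T_3$ & $T_4$ & $T_5$ & $T_6$ & $T_7$ & rest\\ \hline
$\rho_T$ & $284$ & $5$ & $-3$ & $-56$ & $-2$ & $-20$ & $-12$ & $-1$ & $<3$\\
$\rho_F$ & $423$ & $-20$ & $-47$ & $63$ & $2$ & $27$ & $-113$ & $7$ & $<3$
\end{tabular}
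\caption{Chebyshev coefficients of \eqref{eq:rT} and \eqref{eq:rF} with $\ell$ in place of $L$, in units of $10^{-6}$ and correct to within one unit. The last column bounds the sum of the absolute values of the remaining coefficients.}
\label{tab:cheb}
\end{table}

\emph{The interval $[1,2]$.} Here $\rho_T=t'-2\gamma Lff'$ and $\rho_F=f'-2\gamma L(1-t)t'$. Since $t>0.19$, we have $\e^{-\gamma(2t-t^2)}<0.54$. Also $f\e^{-\gamma f^2}\le(2\gamma\e)^{-1/2}<0.32$, and $L\le L(1)=0.38751\ldots$\,. Therefore
\[
2\gamma Lf<3.6\cdot0.54\cdot0.32<\tfrac23,\qquad 2\gamma L(1-t)<3.6\cdot0.39<\tfrac32,
\]
so $\rho_T$ and $\rho_F$ are positive. Finally,
\[
\int_1^2(\rho_T+\rho_F)\,d\sigma=1-t(1)-f(1)-L(1)+\e^{-\gamma}=0.1638\ldots>b.
\]
This verifies all the hypotheses of Lemma~\ref{lem:wave}.

\section{Conclusion}

We have shown that random EC3 has a limiting threshold, and that $r^*>0.6$. This narrows the gap to the upper bound $0.644$ of~\cite{knysh} from $0.098$ to $0.044$. Our algorithm runs only on the coupled formula, so the proof does not give an efficient way to solve uniform instances at these densities. Lemma~\ref{lem:interp} allows offsets that depend on much more of the local structure than we have used, and this may bring the lower bound closer to the predicted value $0.626$.

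\end{document}
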